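# One-Hop Myopic Coding in Large Gaussian Relay Lines at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian multiple relay channel with $T$ nodes on a line, spacings bounded above and below, path loss exponent $\eta\ge2$, no fading, and a common transmit SNR $P$. Under one-hop myopic coding, every node, including the source and the destination, works from a single block. We determine both the largest rate under this constraint and the unconstrained capacity, up to an additive error that vanishes as $\min\{P,T\}\to\infty$. In this limit the two differ by at most half a bit, and they agree if $\eta=2$ or if the SNR of the direct link vanishes. In those two cases, with equal spacing, one-hop coding exceeds the $k$-hop rate of Ong and Motani for every $k$, and also omniscient decode-forward, by at least $\frac12\log_2\zeta(\eta)-o(1)$ bits. For all $P$ and $T$, its gap to capacity is bounded by a constant that depends only on $\eta$ and the spacing bounds.

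## I. Introduction

### A. Multiple Relay Channels and Myopic Constraints

The study of relaying goes back to van der Meulen [1] and to Cover and El Gamal [2], who developed decode-forward and compress-forward. Xie and Kumar [3] and Kramer, Gastpar and Gupta [4] carried these strategies over to many relays. Their codes are *omniscient*: a node may have to process and remember the transmissions of the whole network.

Ong and Motani [5], [6] introduced *$k$-hop myopic coding*, which limits encoding, decoding and storage at each node to $k$ blocks. Their main result [5, Theorem 2] is that a memoryless multiple relay channel supports the rate

$$R_k=\max\ \min_{2\le t\le T} I(U_{t-k},\dots,U_{t-1};Y_t\mid U_t,\dots,U_{t+k-1}).\tag{1}$$

Here the nodes are numbered along the route, the $U_i$ are independent, and the input $X_i$ is generated from $U_i,\dots,U_{i+k-1}$. Variables with indices out of range are zero. The maximum is over relay orders and distributions.

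### B. Known Rates in Large Networks

On an equally spaced Gaussian line, Ong and Motani showed that myopic rates stay positive as $T$ grows. The rate computed in [5, Section VI] treats distant nodes as noise, so it remains bounded as the power grows. Decode-forward has a second limitation: one relay must decode the source unaided. With unit spacing, even omniscient decode-forward therefore cannot exceed $\frac12\log(1+P)$.

Without myopic constraints, the cut-set bound of any Gaussian network is achievable within a gap linear in $T$ [7], [8]. The gap is logarithmic for certain layered networks [9]. The bound is also approached in some large networks with a shared relay power budget [10], and when relay powers grow while the source power stays fixed [11]. These results do not give a vanishing gap on a long line of nodes with equal powers.

### C. Contributions

We work throughout with the Gaussian line of Section II, and we make no claim for general memoryless channels.

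We first construct a one-hop code whose rate is $\frac12\log P-O(1)$ for any number of nodes, and we identify the constant term as $\min\{P,T\}\to\infty$ (Theorem 1). We then prove a matching upper bound for one-hop codes as in Definition 1 (Theorem 2). If the destination alone is given memory, the construction approaches the cut-set bound in the same limit (Theorem 3). Section VII compares these rates with (1).

The main idea is that a group of neighboring one-hop relays can act as a multi-antenna node with a long memory, by passing its state around in every block. Many groups do this at once, so the cost in channel uses is negligible. The groups can then run the scheme behind (1) with a very large $k$.

Several ingredients are borrowed. Parallel local exchange combined with time-shared distributed MIMO is due to Özgür, Lévêque and Tse [12], and antenna clustering appears in [4]. Storage by recirculation is the principle of the delay-line memory. We also use window decoding [3], [5], modulo quantization [13], and high-order differences as in superdirective arrays [14]. The upper bound adapts Bergmans' entropy power argument [15].

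Our codes are myopic in the sense of the block constraints in [5]. They do use links between distant nodes, and the thresholds in the theorems are far too large for practice.

## II. Channel Model and Notations

Nodes $1,\dots,T$ lie in this order on a line, with distances $d_{it}$ satisfying $1\le d_{t,t+1}\le g$. Node 1 is the source, node $T$ is the destination, and the relays are full duplex. Put $a=\eta/2\ge1$, $h_{it}=d_{it}^{-a}$ for $i\ne t$, and $h_{tt}=0$. Node $t\ge2$ receives

$$Y_t=\sum_{i=1}^{T-1}h_{it}X_i+Z_t,$$

where the noises are independent $\mathcal N(0,1)$. Every transmitter has power $P$. Logarithms are binary, $\psi(x)=\frac12\log(1+x)$, and $C$ is the ordinary capacity.

**Definition 1.** A *one-hop code* uses $N$ blocks of $n$ channel uses. Every transmitted block has energy at most $nP$, and the following maps may depend on the block number $b$.

- The source word $\mathbf x_1(b)$ is a function of a string $w(b)$ of fresh uniform bits, possibly empty.
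- Relay $t$ decodes or compresses $\mathbf y_t(b)$ alone into an index, and $\mathbf x_t(b+1)$ is a function of that index. The word $\mathbf x_t(1)$ is fixed.
- Each bit is assigned in advance to its own block or a later one. The destination estimates it from that received block alone.

The rate is the total number of bits divided by $nN$. We write $C_1$ for the supremum of rates at which the probability of any error can be made to vanish with $n\to\infty$.

Such a code satisfies [5, Definition 1] for $k=1$, and hence for every $k$.

Let $\gamma=h_{1T}$, and let $\sigma=P\gamma^2$ be the SNR of the direct link. Define

$$A=\sum_{t=2}^Th_{1t}^2,\qquad B=\Big(\sum_{i=1}^{T-1}h_{iT}\Big)^2,\qquad G=\max_{0\le\lambda\le1}\frac{\min\{\lambda A(1+\sigma),B\}}{1+\lambda\sigma}.\tag{2}$$

The first ratio in $G$ increases with $\lambda$ and the second decreases. The maximum is therefore at $\lambda=\min\{1,B/(A(1+\sigma))\}$, and

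$$\frac1G=\max\Big\{\frac1A,\ \frac1B+\frac{\sigma}{(1+\sigma)A}\Big\}.\tag{3}$$

We have $g^{-\eta}\le A<2$, $B\ge g^{-\eta}$, and $\frac12\min\{A,B\}\le G\le\min\{A,B\}$. The cuts around the source and the destination [16] give

$$C\le\psi(P\min\{A,B\}).\tag{4}$$

*Random coding conventions.* All codebooks are i.i.d. Gaussian and drawn afresh for each block. We analyze the system in which every decision is replaced by the true value. It agrees with the real system until the first error, and the number of decisions does not depend on $n$. In this system, the indices sent in a block are independent of that block's codebooks and noises. The transmitted codewords and the noises are thus independent i.i.d. sequences, and the unsent codewords are independent of them. The usual mutual information conditions [16] then apply to any decoder that observes a symbol-by-symbol function of these sequences.

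We allow signals of variance up to $P$. Lowering $P$ slightly, and silencing a node whose word has too much energy, restores the energy constraint. Dummy indices fill the initial and final blocks, at no cost as $N\to\infty$.

We use one estimate repeatedly. Suppose $X\sim\mathcal N(0,pI_q)$ is independent of $X'$ and can be estimated from $(Y,X')$ with mean square error at most $e$ per coordinate. The maximum entropy bound gives

$$I(X;Y\mid X')\ge\frac q2\log\frac pe.\tag{5}$$

The estimation error need not be Gaussian or independent of $X$.

## III. Cooperation Among One-Hop Relays

### A. Stations

**Definition 2.** A *station* consists of $2m$ consecutive relays, where $m\ge2$. The first $m$ are *listeners* and the last $m$ are *talkers*. A *station code of size $M$* uses disjoint stations, each with a register $s(b)$ of at most $nM$ bits. In block $b$:

- each talker sends a function of $s(b-1)$;
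- each listener is silent, and forms a *report* of at most $nM$ bits from its received block and $s(b-1)$;
- $s(b)$ is computed from $s(b-1)$ and the reports of block $b-1$.

Initial values are fixed, and nodes outside the stations obey Definition 1.

A station can thus act in block $b+2$ on what it heard in block $b$, and it can keep data indefinitely.

We now turn station codes into a one-hop code. Let $P\ge1$. Suppose that $S$ station codes of size $M$, with common $n$ and $N$, each achieve rate $R$. Suppose also that all their stations are disjoint, and that each code leaves the stations of the others silent.

Form a longer block from $S$ slots of $n$ uses, one for each code, followed by an *exchange phase* of $2m$ turns. Each turn lasts $\lceil nM/\rho\rceil$ uses, where $\rho=\frac12\psi\big((2mg)^{-\eta}/5\big)$. In turn $j$ of block $b$, the $j$th member of every station of every code transmits with variance 1. A talker sends $s(b-1)$, and a listener sends its report of block $b-1$. Meanwhile the source sends fresh bits at rate $\psi(\sigma/5)$ with variance $P$. The other relays are silent.

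At any node, the noise and the exchange signals have total variance at most $1+2\zeta(2)<5$. Every node hears the source with gain at least $\gamma$, so it can decode and subtract the source's word. Members of a station are within distance $2mg$, so they can then decode one another.

Each talker now has the reports, and it has $s(b-1)$ from another talker. It computes $s(b)$. Each listener has $s(b-1)$ and forms its new report. Both use only the signal received in block $b$, so the result is a one-hop code.

**Lemma 1.** *Under these assumptions, $C_1\ge(1-\tau)R+\tau\psi(\sigma/5)$ for some $0\le\tau\le2mM/(\rho S)$. If the station codes let the destination use all its received blocks, the same bound holds for $C$.*

### B. Gains Between Distant Groups

Consider $q\le m$ consecutive nodes at positions $x_0<\dots<x_{q-1}$. Let $\Delta$ be the matrix that maps the values $(f(x_j))_{j<q}$ to the scaled divided differences $(j!\,f[x_0,\dots,x_j])_{j<q}$. Its entries are bounded in terms of $m$, because all spacings are at least 1. By the Hermite–Genocchi formula, $j!\,f[x_0,\dots,x_j]$ is an average of $f^{(j)}$ over $[x_0,x_j]$.

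Take a transmitting group and a receiving group of $q$ consecutive nodes each, with leftmost nodes at distance $d$. Let $H$ be their gain matrix. Applying the formula to $|y-x|^{-a}$ in both variables gives

$$(\Delta_{\rm rx}H\Delta_{\rm tx}^{\mathsf T})_{jl}=\pm(a)_{j+l}\,d^{-a-j-l}\big(1+O(1/d)\big),\qquad0\le j,l<q,\tag{6}$$

where $(a)_j=a(a+1)\cdots(a+j-1)$. The sign is $(-1)^j$ if the receivers are on the right, and $(-1)^l$ otherwise.

The matrix $((a)_{j+l})$ is the Gram matrix of the monomials under the density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$. It and all its principal submatrices are therefore invertible. Removing the row and column scalings in (6) gives the following.

**Lemma 2.** *For large $d$, the matrix $H$ is invertible and $\|H^{-1}\|=O(d^{a+2q-2})$. The constants here and in (6) depend only on $\eta$, $g$ and $m$.*

## IV. Achievable Rates Under One-Hop Coding

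The source superposes a direct message and a relayed message. Relays near the source describe their observations to a first station, which decodes the relayed message. A chain of stations carries it across the line. The last station and the relays near the destination then deliver it.

### A. Parameters and Layout

Fix $\delta>0$. For $J\ge2$, call nodes $2,\dots,J+1$ the *source helpers* and nodes $T-J,\dots,T-1$ the *destination helpers*. Put

$$A_J=\sum_{t=2}^{J+1}h_{1t}^2,\qquad B_J=\Big(\sum_{i=T-J}^{T-1}h_{iT}\Big)^2,$$

and define $G_J$ by (2) with $A_J,B_J$ in place of $A,B$.

As $J\to\infty$, both $1/A_J-1/A$ and $1/B_J-1/B$ vanish uniformly in $T>J+1$ and in the placement. This follows from the convergence of $\sum d^{-\eta}$ and, for $\eta>2$, of $\sum d^{-a}$. For $\eta=2$, use $B_J\ge(\ln J)^2/g^2$ instead. By (3), we can fix $J=J(\delta,\eta,g)$ such that

$$G_J\ge2^{-2\delta}G,\qquad\min\{A_J,B_J\}\ge2^{-2\delta}\min\{A,B\}.\tag{7}$$

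Set $r=\lceil1000(\eta+J)\rceil$, $m=2r$, and

$$Q=\frac P{1+\sigma},\quad\Lambda=Q^{1/20},\quad K=\lceil Q^{1/r^2}\rceil,\quad L=2mK^2,\quad D=K^{23r}.$$

Since $1/Q=1/P+\gamma^2$, we have $\frac12\min\{P,(T-1)^2\}\le Q\le\min\{P,(gT)^\eta\}$. From now on, asymptotic notation refers to $Q\to\infty$, with constants depending only on $\delta,\eta,g$. The choice of $r$ gives $23r(a+2J)+11r<r^2/20$ and $23/r<1/\eta$. Hence

$$D^{a+2J}K^{11r}=o(\Lambda),\qquad L=o(D),\qquad D=o(T),\qquad\gamma\le\Lambda^{-10}.\tag{8}$$

Let $\nu$ be the largest integer with $2D+(2\nu+1)L\le T$. We build $S=K^2$ station codes, indexed by $0\le\alpha<S$. Station $i$ of code $\alpha$, for $0\le i\le2\nu$, consists of the nodes

$$D+iL+2m\alpha+\{1,\dots,2m\}.$$

These stations are all disjoint. We describe one code, in which only the source, the helpers and that code's stations transmit. All estimates are uniform in $\alpha$.

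Station 0 is at distance of order $D$ from the source, and station $2\nu$ is at distance of order $D$ from the destination. By (8), every gain between a node up to station 0 and a node from station $2\nu$ onward is $O(\gamma)$.

Call the line *long* if $P\le Q^{2m+5}$, and *short* otherwise. Subsections B–D treat long lines.

### B. Codebook Generation

Let $\lambda=\min\{1,B_J/(A_J(1+\sigma))\}$. Each block has the following codebooks.

| Codeword | Variance | Rate |
|---|---|---|
| $X_{\rm rel}$ | $\lambda P$ | $R_{\rm rel}=\frac12\log(\lambda PA_J)-2\delta$ |
| $X_{\rm dir}$ | $(1-\lambda)P$ | $R_{\rm dir}=[\psi(\sigma)-\psi(\lambda\sigma)-\delta]^+$ |
| $X_t$, $2\le t\le J+1$ | $\Lambda^{12}$ | $\log\lceil\Lambda^4\rceil$ |
| $V$ | $P$ | $R_V=\frac12\log(B_J\Lambda^2)-\delta$ |
| $W$ | $P/\Lambda^2$ | $R_W=\frac12\log(Q/\Lambda^2)-\delta$ |
| $U$ | $P/\Lambda^4$ | $R_V$ |

Each station $i$ also has a codebook for each of the two chains described below. It contains $2^{nR_{\rm rel}}$ words of length $n/2$, with vector symbols $\xi_i\sim\mathcal N(0,K^{12r}I_r)$.

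Since $\lambda PA_J=\min\{PA_J,QB_J\}$ and $P\ge Q$,

$$R_{\rm rel}=\tfrac12\log Q+O(1),\qquad R_{\rm rel}\le R_V+R_W=\tfrac12\log(QB_J)-2\delta.\tag{9}$$

### C. Encoding

*1) Source and source helpers.* The source sends $X_1=X_{\rm dir}+X_{\rm rel}$. Source helper $t$ computes $\lfloor\Lambda Y_t\rfloor\bmod\lceil\Lambda^4\rceil$ for every symbol of a block. It sends this sequence in the next block as the index of $X_t$.

*2) Chains.* Station 0 decodes the relayed message. On odd channel uses, stations $0,1,\dots,2\nu$ pass it forward by decode-forward, at two blocks per hop. On even channel uses, stations $\nu,\nu-1,\dots,0$ pass it backward in the same way. Station $\nu$ sends each message on both chains in the same block. Stations $0$ and $2\nu$ therefore receive it simultaneously.

Let $\Omega$ be the $r\times m$ matrix that keeps coordinates $j=r,\dots,2r-1$ and multiplies coordinate $j$ by $L^j$. To send $\xi_i$, the talkers of station $i$ transmit $L^a\Delta_{\rm tx}^{\mathsf T}\Omega^{\mathsf T}\xi_i$. Their variance is

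$$O(L^{2a+4r}K^{12r})=O(K^{22r})=o(P).$$

Different stations send independent words, and squared gains are at most $d^{-2}$. The total chain signal thus has variance $O(K^{22r})$ at every node. At the helpers and the destination, it has variance $O(K^{22r}/D)=o(1)$.

*3) Delivery.* By (9), a relayed message can be split into an index for $V$ and an index for $W$. Once stations $0$ and $2\nu$ have received it from the chains, they send the $V$-index on $U$. The destination helpers decode this index, and all of them send $V$ in the next block. In that block the two stations send the $W$-index on $W$.

To do this, the first $J$ talkers of station 0 and the first $J+1$ talkers of station $2\nu$ add linear combinations of $U,V,W$ to their signals. We choose the combinations so that their joint contribution

- equals $U$ at every destination helper,
- equals $W$ at the destination, and
- cancels the destination helpers' signal at every source helper.

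This is a square linear system of order $2J+1$. By Lemma 2 and (8), its two diagonal blocks have inverses of norm $o(\Lambda)$, and its off-diagonal blocks are $O(\Lambda^{-10})$. The whole matrix therefore has an inverse of norm $o(\Lambda)$. The prescribed values have variance $O(P/\Lambda^2)$, so the added signals have variance $o(P)$.

*4) Reports.* Each listener clips its samples to $[-P,P]$ and rounds them to integers. The samples are Gaussian with variance $O(P)$, so the error has $L^4$ norm at most 1 for large $Q$. On a long line, a report takes $O(\log Q)$ bits per use.

### D. Decoding and Achievable Rates

*1) Decoding the source at station 0.* The station knows $U,V,W$. It subtracts their contribution from the reports of its first $J+1$ listeners, and inverts the gain matrix from nodes $1,\dots,J+1$. Lemma 2 and (8) give estimates $\tilde X_i$ with

$$\|\tilde X_i-X_i\|_4=O(D^{a+2J}K^{11r})=o(\Lambda),\qquad1\le i\le J+1.$$

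By (5), each source helper can be decoded at rate $5\log\Lambda$, which exceeds $\log\lceil\Lambda^4\rceil$. So, for any block, the station learns the helpers' words and, one block later, their residues.

Let $Y'_t=\lfloor\Lambda Y_t\rfloor/\Lambda$. The residue determines $Y'_t$ up to multiples of a period that is at least $\Lambda^3$. The station picks the candidate $Y''_t$ nearest to $\tilde Y_t=\sum_{i\le J+1}h_{it}\tilde X_i$.

The signals $U,V,W$ are absent at the source helpers, so $e=\tilde Y_t-Y'_t$ satisfies $\|e\|_4=O(\Lambda)$. We always have $|Y''_t-Y'_t|\le2|e|$, and $Y''_t=Y'_t$ when $|e|<\Lambda^3/2$. Hence

$$\mathbb E(Y''_t-Y'_t)^2\le4\,\mathbb E\big[e^2\,\mathbf 1\{|e|\ge\Lambda^3/2\}\big]\le16\Lambda^{-6}\,\mathbb Ee^4=O(\Lambda^{-2}).$$

After subtracting the helpers' words from $Y''_t$, the station holds $h_{1t}X_1+Z_t$ up to mean square error $o(1)$. Combining these with weights $h_{1t}/A_J$ estimates $X_1$ with mean square error $(1+o(1))/A_J$.

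The station looks for the unique relayed message that is jointly typical with this estimate for some direct message. By (5), it succeeds if

$$R_{\rm rel}<\tfrac12\log(\lambda PA_J)-o(1),\qquad R_{\rm rel}+R_{\rm dir}<\tfrac12\log(PA_J)-o(1).\tag{10}$$

Both conditions hold, the second because $\lambda(1+\sigma)\le1+\lambda\sigma$.

*2) Decoding along the chains.* We treat the forward chain; the backward chain is its mirror image. Number the messages so that station $i$ sends $v(b-2i)$ in block $b$. Set $\xi_j=0$ for stations that are silent on the chain or do not exist, and let $\hat Y_i$ be the vector of reports at station $i$.

Station $i$ decodes $v(u)$ from the blocks $u+2(i-\ell)$, for $1\le\ell\le\min\{K,i\}$. In the $\ell$th of these blocks, station $i-\ell$ sends $v(u)$. Stations $i-\ell+1,\dots,i+K$ send messages among $v(u-4K),\dots,v(u-1)$, which station $i$ already knows. The codebooks of different blocks are independent, so window decoding succeeds if $2R_{\rm rel}$ is below

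$$\sum_{\ell=1}^KI(\xi_{i-\ell};\hat Y_i\mid\xi_{i-\ell+1},\dots,\xi_{i+K})=I(\xi_{i-K},\dots,\xi_{i-1};\hat Y_i\mid\xi_i,\dots,\xi_{i+K}).$$

This is the expression in (1), applied to stations. By the chain rule it is at least

$$I\big(\xi_{i-1};\hat Y_i\mid\xi_j:\ |j-i|\le K,\ j\ne i-1\big).\tag{11}$$

To bound (11), subtract the conditioned signals from $\hat Y_i$ and multiply by $\Omega\Delta_{\rm rx}$. A station $\ell\ge1$ steps away is at distance $d\in[\ell L/2,\,2g\ell L]$. By (6), its vector is multiplied by a matrix with entries

$$\pm(a)_{j+l}\,(d/L)^{-a-j-l}\big(1+O(1/L)\big),\qquad r\le j,l<2r.$$

This matrix has norm $O(\ell^{-a-2r})$. For $\ell=1$, its inverse has norm $O(1)$.

Stations more than $K$ steps away contribute variance $O\big(K^{12r}\sum_{\ell>K}\ell^{-2a-4r}\big)=O(K^{8r})$. Noise and quantization contribute mean square $O(L^{4r})=O(K^{8r})$. Apart from $\xi_{i-1}$, what remains is a fixed linear combination of the $J+4$ scalars $X_1,\dots,X_{J+1},U,V,W$.

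Invert the matrix that multiplies $\xi_{i-1}$, and project onto $r-J-4$ dimensions orthogonal to the directions of these scalars. By (5), the quantity (11) is at least

$$(r-J-4)\big(2r\log K-O(1)\big)\ge\tfrac32\log Q,$$

since $r-J-4\ge0.9r$ and $r^2\log K\ge\log Q$. By (9), this exceeds $2R_{\rm rel}$.

The last block used is $u+2i-2$, so station $i$ can send $v(u)$ in block $u+2i$, as required. Its register holds $O(K)$ blocks of reports and $O(K)$ messages. The code therefore has size $M=O(K\log Q)$.

*3) Decoding at the destination helpers.* A destination helper receives $V$ from the other helpers with gain at least $g^{-a}$, and $U$ with gain 1. Everything else is independent Gaussian noise of variance $O(1+\sigma)=O(P/\Lambda^{20})$. The helper first decodes $V$ at an SNR of order at least $\Lambda^4$, and then $U$ at an SNR of order at least $\Lambda^{16}$. Both steps succeed because $R_V=\log\Lambda+O(1)$. In particular, the helper need not remember what it has just sent.

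*4) Decoding at the destination.* The source helpers arrive with variance $O(\Lambda^{12}\gamma^2)=o(1)$. Thus

$$Y_T=\sqrt{B_J}\,V+W+\gamma X_{\rm dir}+\gamma X_{\rm rel}+Z',\tag{12}$$

where $Z'$ is independent Gaussian noise of variance $1+o(1)$. Successive decoding of $V$, $W$ and $X_{\rm dir}$ supports, up to $o(1)$, the rates

$$\tfrac12\log(B_J\Lambda^2),\qquad\tfrac12\log(Q/\Lambda^2),\qquad\psi(\sigma)-\psi(\lambda\sigma).$$

All three indices are therefore decoded from one block. Our choice of $\lambda$ gives $\lambda A_J(1+\sigma)/(1+\lambda\sigma)=G_J$, so

$$R_{\rm rel}+R_{\rm dir}\ge\tfrac12\log(PG_J)-3\delta.$$

### E. Extending to Short Lines

Now let $P>Q^{2m+5}$. Reports of order $\log P$ bits may be too expensive for Lemma 1, so we make two changes. Note that here $\sigma\to\infty$ and $\gamma^2=(1-o(1))/Q$.

*1) One hop replaces the chains.* We use only stations $0$ and $2\nu$. Let $H$ be the gain matrix from the talkers of the first to the listeners of the second. Their distance satisfies $d^\eta\le2Q$, so Lemma 2 gives $\|H^{-1}\|=O(Q^m)$.

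Choose a unit vector $\beta\in\mathbb R^m$ of talker weights with zero gain at all $2J$ helpers and at the destination. Require also that $H\beta$ be orthogonal to the gain vectors from nodes $1,\dots,J+1$ to the listeners of station $2\nu$. These are $3J+2<m$ homogeneous linear conditions, so such a vector exists.

Station 0 sends the relayed message along $\beta$, using a scalar codeword of variance $Q^{2m+2}=o(P)$. Station $2\nu$ projects its reports, from which $U,V,W$ are removed as described next, onto $H\beta$. The resulting SNR is of order at least $Q^2$, which suffices by (5) and (9). Station 0 keeps the message for two more blocks, so that both stations begin delivery together. It also subtracts its own signal from its reports.

*2) The strongest source layer is removed before quantization.* Put $P'=Q^{2m+4}$, which exceeds $\lambda P=O(Q)$. Write $X_{\rm dir}=X_{\rm top}+X_{\rm mid}$, with variances $P-P'$ and $P'-\lambda P$ and rates

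$$R_{\rm top}=\tfrac12\log(P/P')-\delta,\qquad R_{\rm mid}=\psi(\gamma^2P')-\psi(\lambda\sigma)-\delta.$$

Each listener reads the indices of $U,V,W$ from the register and subtracts these signals. Every listener and source helper then sees $X_1$ with gain at least $\gamma$, plus independent Gaussian terms of variance $O(Q^{2m+2})=o(\gamma^2P')$. It can therefore decode and subtract $X_{\rm top}$.

The source helpers take residues of what is left. The listeners clip what is left to $[-P',P']$ and round it. Their error again has $L^4$ norm at most 1, and a report again takes $O(\log Q)$ bits per use.

The analysis at station 0 now applies to $X_{\rm mid}+X_{\rm rel}$, with $P'$ in place of $P$ in the second condition of (10). That condition holds because $\lambda P(1+\gamma^2P')\le P'(1+\lambda\sigma)$. The analysis at the destination helpers is unchanged. The destination decodes $V,W,X_{\rm top},X_{\rm mid}$ in this order from (12). Finally,

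$$R_{\rm top}+R_{\rm mid}\ge\psi(\sigma)-\psi(\lambda\sigma)-2\delta.$$

### F. The Resulting Rate

On both long and short lines, we have $K^2$ station codes of size $O(K\log Q)$ that achieve $R=\frac12\log(PG_J)-4\delta$. In Lemma 1, $\tau=O(\log Q/K)$. Since $G_J<2$, we also have $R-\psi(\sigma/5)\le\frac12\log(10Q)$. The exchange phase therefore costs $O(\log^2Q/K)=o(1)$ bits per use. By (7),

$$C_1\ge\tfrac12\log(PG)-5\delta-o(1).$$

Also, $\psi(\sigma+PG)=\frac12\log\big(P(G+1/Q)\big)=\frac12\log(PG)+o(1)$. Taking $\delta=\epsilon/6$ proves the following.

**Theorem 1.** *For every $\eta\ge2$, $g\ge1$ and $\epsilon>0$, there is $T_0$ such that every Gaussian line of Section II with $\min\{P,T\}\ge T_0$ satisfies*

$$C_1\ge\psi(\sigma+PG)-\epsilon.$$

## V. An Upper Bound Under One-Hop Coding

Consider any one-hop code and fix a block $b$. Let $u_b$ be the bits of $w(b)$ assigned to block $b$, and let $v_b$ be its other bits. Let $f_b$ be the earlier bits assigned to block $b$. Let $\mathcal P$ collect all strings and noises before block $b$. It determines $f_b$ and the relay words of block $b$, and it is independent of $w(b)$ and the noises of that block.

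We omit $b$ from the signals and put $\mathbf y'=\gamma\mathbf x_1+\mathbf z_T$. By the energy constraint, there is $\lambda_b\in[0,1]$ with

$$h(\mathbf y'\mid u_b)=\frac n2\log\big(2\pi e(1+\lambda_b\sigma)\big).$$

The total signal at the destination has energy at most $nPB$. Hence

$$I(u_b;\mathbf y_T)\le I(u_b;\mathbf y_T\mid\mathcal P)=I(u_b;\mathbf y')\le n[\psi(\sigma)-\psi(\lambda_b\sigma)],\tag{13}$$

$$I(u_b,f_b;\mathbf y_T)\le h(\mathbf y_T)-h(\mathbf y_T\mid u_b,\mathcal P)\le n[\psi(PB)-\psi(\lambda_b\sigma)].\tag{14}$$

Given $\mathcal P$, the outputs of all nodes in block $b$ have the sufficient statistic $\mathbf y^*=\mathbf x_1+\mathbf z/\sqrt A$, where $\mathbf z$ is standard Gaussian. The source never uses $w(b)$ again, so the estimate $\hat v_b$ depends on $w(b)$ only through these outputs.

Given $u_b$, the vector $\mathbf y'/\gamma$ is distributed as $\mathbf y^*$ plus independent Gaussian noise of variance $\gamma^{-2}-A^{-1}\ge0$. The conditional entropy power inequality [15], [16] gives

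$$2^{\frac2nh(\mathbf y^*\mid u_b)}+2\pi e(\gamma^{-2}-A^{-1})\le2\pi e(\gamma^{-2}+\lambda_bP).$$

Therefore

$$I(v_b;\hat v_b\mid u_b,\mathcal P)\le I(\mathbf x_1;\mathbf y^*\mid u_b)\le n\psi(\lambda_bPA).\tag{15}$$

Choose $\lambda\in[0,1]$ so that $\psi(\lambda\sigma)$ is the average of the $\psi(\lambda_b\sigma)$. As a function of $\mu=\psi(\lambda_b\sigma)$,

$$\psi(\lambda_bPA)=\tfrac12\log\big(1+A\gamma^{-2}(2^{2\mu}-1)\big)$$

is concave, because $A\gamma^{-2}\ge1$. Its average over $b$ is thus at most $\psi(\lambda PA)$.

Every bit occurs exactly once among the pairs $(u_b,v_b)$, and exactly once among the pairs $(u_b,f_b)$. Apply Fano's inequality with (13) and (15) for the first count, and with (14) for the second. For a code of rate $R$ and error probability $P_e$, the number $R'=(1-P_e)R-2/n$ satisfies

$$2^{2R'}\le\frac{\min\{(1+\lambda PA)(1+\sigma),\ 1+PB\}}{1+\lambda\sigma}\le1+\sigma+PG.$$

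Letting $P_e\to0$ and $n\to\infty$ proves the following.

**Theorem 2.** *On every Gaussian line of Section II, for all $P$ and $T$, one-hop codes in the sense of Definition 1 satisfy*

$$C_1\le\psi(\sigma+PG).$$

About the relays, the proof used only that their words depend on earlier blocks. The bound therefore also holds for block relays with unlimited memory.

## VI. Extending to Omniscient Coding

Now let the destination store its received blocks, while all other nodes remain one-hop. We use the binning of Cover and El Gamal [2].

On a long line, let $X_1$ be a single codeword of variance $P$ and rate $R=\frac12\log(P\min\{A_J,B_J\})-3\delta$. Station 0 decodes it from the estimate in Section IV-D. In place of the relayed message, it forwards a random bin index of rate $R_V+R_W=\frac12\log Q+O(1)$, which the chains can carry. The destination removes $V$ and $W$ from (12), waits for the bin index, and decodes $X_1$ within the bin. This succeeds because, by (9),

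$$R-R_V-R_W\le\tfrac12\log(P/Q)-\delta=\psi(\sigma)-\delta.$$

On a short line, keep $X_{\rm top}$. Replace $X_{\rm mid}+X_{\rm rel}$ by one codeword of variance $P'$ and rate $\frac12\log(P'\min\{A_J,B_J\})-3\delta$, and bin this codeword in the same way. Its rate exceeds the bin rate by at most

$$\tfrac12\log(P'/Q)-\delta\le\psi(\gamma^2P')-\delta+o(1).$$

The destination can therefore decode it after removing $V$, $W$ and $X_{\rm top}$.

In both cases the total rate is at least $\frac12\log(P\min\{A_J,B_J\})-4\delta$. Applying Lemma 1 as in Section IV-F, and then (7) and (4), gives the following.

**Theorem 3.** *For every $\eta\ge2$, $g\ge1$ and $\epsilon>0$, there is $T_0$ such that every Gaussian line of Section II with $\min\{P,T\}\ge T_0$ satisfies*

$$\psi(P\min\{A,B\})-\epsilon\le C\le\psi(P\min\{A,B\}).$$

## VII. Performance Comparison in Large Networks

Fix $\eta$ and $g$. In this section, $o(1)$ refers to $\min\{P,T\}\to\infty$. The theorems have four consequences.

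- **The gap to capacity is bounded for all $P$ and $T$.** Take $\epsilon=1$ in Theorem 1. If $\min\{P,T\}\ge T_0$, then (4) and $G\ge\frac12\min\{A,B\}$ give $C-C_1\le\frac32$. If $P<T_0$, then $C\le\psi(2T_0)$. If $T<T_0$, direct transmission achieves $\psi(P(gT_0)^{-\eta})$, while $C\le\psi(2P)$. In every case, the gap is bounded in terms of $\eta$ and $g$.

- **In the limit, myopia costs at most half a bit.** Theorems 1–3 give
$$C-C_1=\tfrac12\log\frac{\min\{A,B\}}G+o(1)\le\tfrac12+o(1).$$
By (3), the gap vanishes if $\sigma\to0$. It also vanishes if $\eta=2$, since then $B\to\infty$.

- **The half bit is best possible over all $\eta$.** With unit spacing, $\eta>2$ and $\sigma\to\infty$, the gap tends to $\frac12\log\big(1+\zeta(\eta)/\zeta(\eta/2)^2\big)$. This equals $\frac12\log\frac75$ at $\eta=4$ and tends to $\frac12$ as $\eta\to\infty$.

- **With unit spacing, and either $\eta=2$ or $\sigma\to0$, one-hop coding beats (1) for every $k$.** Let $j$ be the first node after the source on a route. In (1), $U_1$ is independent of the other auxiliary variables and of all relay inputs. Conditioning on these can only increase the $t=2$ term, which is therefore at most $\psi(Ph_{1j}^2)\le\psi(P)$. The omniscient rate of [3] contains the term $I(X_1;Y_j\mid X_2,\dots,X_{T-1})$ and obeys the same bound. On the other hand, unit spacing gives $A\le B$, so in the two stated cases $G\to\zeta(\eta)$. Thus
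$$C_1\ge\max_kR_k+\tfrac12\log\zeta(\eta)-o(1),$$
and the same margin holds over omniscient decode-forward. In free space the margin is about $0.36$ bit.

## VIII. Conclusion

For Gaussian lines with bounded spacings and equal powers, we have determined the one-hop myopic capacity and the unconstrained capacity as the SNR and the number of nodes both grow. The relays need no memory beyond one block, because local exchange supplies it at vanishing cost. The remaining loss, at most half a bit, disappears when the destination may store its observations. We have not determined the exact rates at fixed SNR, or for other geometries.
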